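# Realizing Symmetric Set Functions as Nonnegative Hypergraph Cut Capacity: Universality and a Factor-Two Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamaguchi showed that every symmetric set function vanishing on the empty set is the cut capacity function of an undirected hypergraph with real capacities. He left open which functions arise from nonnegative capacities. We prove that this question is a universal linear program. Every system of linear inequalities over the box $[-1,1]^k$, with an integer matrix of bit size $L$ and an arbitrary right-hand side, is an instance of it on $\log_2 L+O(\log\log L)$ vertices.

Consequently, for large $n$, the cone of nonnegative hypergraph cut functions on $n$ vertices has between $2^{2^n/\mathrm{poly}(n)}$ and $2^{2^n}$ facets. Its description by integer inequalities requires doubly exponential coefficients, and deciding membership from the table of values is P-complete. Universality, on $O(L)$ vertices, already holds for hyperedges of size at most five, whereas size at most four gives a simplicial cone. In contrast, two simple necessary conditions, submodularity and nonpositivity of the nonconstant Fourier coefficients, suffice for a realization within a factor of two.

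## 1 Introduction

Let $V$ be a set of $n$ vertices. The cut capacity function of an undirected hypergraph on $V$ assigns to each $X\subseteq V$ the total capacity of the hyperedges meeting both $X$ and $V\setminus X$. If the capacities are nonnegative, this function is symmetric and submodular. We study the inverse problem of recognizing the functions that arise in this way.

Fujishige and Patkar [7] solved the inverse problem for directed graphs, for undirected graphs, and for directed hypergraphs whose hyperarcs have one tail. Their criterion for directed hypergraphs consists of fewer than $2^{n+1}$ linear inequalities with coefficients $0,\pm1$. Most of them prescribe the sign of a Möbius coefficient.

Yamaguchi [13] took up the undirected case. He settled it for capacities of arbitrary sign and found several standard forms for the realization. For nonnegative capacities he gave necessary conditions and showed that they are not sufficient. Kenneth and Krauthgamer [10] later used these conditions to exclude terminal cut functions of certain graphs. Devanur et al. [5] asked about approximate realization, and Beideman, Chandrasekaran, Chekuri and Xu [1] proved that symmetry and submodularity alone do not guarantee a factor of $o(n^{1/3}/\log^2 n)$. To our knowledge, no exact criterion was known beyond the defining linear program, and no explicit necessary conditions were known to suffice up to a constant factor.

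We address both questions.

1) **Exact realization is universal** (Theorem 3.1). The problem on $n$ vertices contains every linear feasibility problem over a box whose matrix has size up to $2^n/\mathrm{poly}(n)$. This is optimal up to the polynomial factor. It rules out a criterion of the Fujishige–Patkar kind: doubly exponentially many inequalities are needed, as are doubly exponential coefficients (Corollary 3.2). The difficulty begins exactly at hyperedges of size five (Corollary 3.4).

2) **Realization within a factor of two has a simple criterion** (Theorem 3.5). It suffices to replace the Möbius coefficients in Yamaguchi's conditions by Fourier coefficients. The original conditions give no constant factor (Proposition 3.6).

The closest precedent for the first result is the theorem of De Loera and Onn [4] that every bounded rational linear program is a three-way transportation program. Our proof has two new steps. First, two extra vertices turn the freedom left by odd hyperedges into an arbitrary system of marginal constraints. Second, any linear program can be laid out as such a system on logarithmically many vertices, with leading constant one. The second step uses the randomized routing of Valiant and Brebner [12].

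Section 2 fixes notation and recalls earlier theorems. Section 3 states the results, and Section 4 proves them.

## 2 Preliminaries

### 2.1 Set functions

Let $\mathcal F(V)$ be the space of functions $f\colon 2^V\to\mathbb R$ with $f(\emptyset)=0$ and $f(X)=f(V\setminus X)$ for all $X$. A function $f$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. Equivalently,

$$\Delta_{uu'}f(X):=f(X+u)+f(X+u')-f(X)-f(X+u+u')\ge0$$

for all $X$ and all distinct $u,u'\notin X$.

The *Möbius coefficients* of $f$ are $f^{(i)}(X)=\sum_{Y\subseteq X}(-1)^{|X\setminus Y|}f(Y)$, where $|X|=i$. We say that $f$ has *degree at most $k$* if $f^{(i)}=\mathbf 0$ for all $i>k$.

For $f\in\mathcal F(V)$ and nonempty $S\subseteq V$, let

$$a_f(S):=-2^{-n}\sum_{X\subseteq V}(-1)^{|S\cap X|}f(X)$$

be the negated Fourier coefficient. By symmetry it vanishes when $|S|$ is odd. Let $\tilde{\mathcal E}$ be the family of nonempty subsets of even size. Fourier inversion and $f(\emptyset)=0$ give

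$$f(X)=\sum_{S\in\tilde{\mathcal E}}a_f(S)\left(1-(-1)^{|S\cap X|}\right). \tag{1}$$

We say that $f$ is *of negative type* if $a_f\ge\mathbf 0$. For earlier use of Fourier coefficients in the study of cut and submodular functions, see Stobbe and Krause [11]. Expanding (1) gives

$$f^{(i)}(X)=-(-2)^i\sum_{S\supseteq X}a_f(S)\qquad(|X|=i\ge1). \tag{2}$$

The *contraction* of $f$ along a map $\pi\colon V\to U$ is the function $Y\mapsto f(\pi^{-1}(Y))$ on $2^U$.

### 2.2 Hypergraphs

A *hyperedge* is a set $E\subseteq V$ with $|E|\ge2$. Writing $[\,\cdot\,]$ for an indicator, put

$$\delta_E(X):=1-[E\subseteq X]-[E\cap X=\emptyset].$$

A real capacity function $c$ on the hyperedges has the *cut capacity function* $\kappa_c=\sum_Ec(E)\delta_E$. The identity

$$[E\subseteq X]+[E\cap X=\emptyset]=2^{1-|E|}\sum_{S\subseteq E,\ |S|\text{ even}}(-1)^{|S\cap X|}$$

shows that

$$a_{\kappa_c}(S)=\sum_{E\supseteq S}2^{1-|E|}c(E)\qquad(S\in\tilde{\mathcal E}). \tag{3}$$

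In this paper, $f$ is *realizable* if $f=\kappa_c$ for some $c\ge\mathbf 0$. The realizable functions form a polyhedral cone $\mathcal C(V)\subseteq\mathcal F(V)$. Contractions of realizable functions are realizable. We call $f$ *$\alpha$-approximable* if $\kappa\le f\le\alpha\kappa$ for some $\kappa\in\mathcal C(V)$.

### 2.3 Previous work

In a directed hypergraph, a hyperarc $E$ with tail $t\in E$ contributes to the cut capacity of $X$ when $t\in X$ and $E\not\subseteq X$.

**Theorem 2.1** (Fujishige and Patkar [7]). *A set function $f$ is the cut capacity function of a directed hypergraph with nonnegative capacities if and only if $f(\emptyset)=f(V)=0$, $f\ge\mathbf 0$, and $f^{(i)}\le\mathbf 0$ for all $i\ge2$.*

**Theorem 2.2** (Yamaguchi [13, Theorem 3.5]). *Each $f\in\mathcal F(V)$ has a unique expression $f=\sum_{S\in\tilde{\mathcal E}}\tilde c_f(S)\delta_S$.*

This expression is the *even standard form* of $f$. The theorem shows in particular that $\mathcal C(V)$ is full-dimensional in $\mathcal F(V)$. By (2) and (3), $f$ has degree at most $k$ exactly when $\tilde c_f$ vanishes on all sets of size greater than $k$.

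**Theorem 2.3** (Yamaguchi [13, Theorem 3.3]). *Every realizable $f$ is nonnegative and submodular, and satisfies $(-1)^if^{(i)}\le\mathbf 0$ for all $i\ge1$.*

**Theorem 2.4** (Beideman et al. [1]). *There are submodular functions in $\mathcal F(V)$ that are not $o(n^{1/3}/\log^2n)$-approximable as $n=|V|\to\infty$.*

## 3 Results

### 3.1 Universality of exact realization

The *size* of a matrix $A\in\mathbb Z^{m\times k}$, with $m,k\ge1$, is

$$m+k+\sum_{A_{ij}\ne0}\left(1+\lfloor\log_2|A_{ij}|\rfloor\right).$$

**Theorem 3.1.** *Let $A\in\mathbb Z^{m\times k}$ have size at most $L$, where $L\ge4$. There are a set $V$, an integer-valued $f_0\in\mathcal C(V)$, and distinct hyperedges $B_1,\dots,B_m$ such that, for every $b\in\mathbb R^m$,*

$$f_b:=f_0-\sum_{i=1}^mb_i\delta_{B_i}\ \text{ is realizable}\quad\Longleftrightarrow\quad Az\ge b\ \text{ for some }z\in[-1,1]^k.$$

*If $b_i\le1$ for all $i$, then $f_b$ is submodular and of negative type, whether or not it is realizable. Moreover, either one of the following can be required:*

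(a) *$|V|\le\log_2L+O(\log\log L)$;*

(b) *$|V|=O(L)$, and every $f_b$ has degree at most four.*

The implied constants are absolute. The variables $z$ do not appear in $f_b$, so any criterion stated in terms of function values has to eliminate them. This has the following consequences.

**Corollary 3.2.** *There is a constant $K$ such that the following hold for all sufficiently large $n=|V|$.*

(i) *The number of facets of $\mathcal C(V)$ is at least $2^{2^n/n^K}$ and at most $2^{2^n}$.*

(ii) *Every finite system of inequalities $\sum_X\lambda(X)f(X)\ge0$ with integer coefficients that defines $\mathcal C(V)$ within $\mathcal F(V)$ has a coefficient of absolute value at least $2^{2^n/n^K}$.*

(iii) *Some submodular $f\in\mathcal F(V)$ of negative type is not realizable, although all its contractions to at most $n-K\log_2n$ vertices are realizable.*

**Remark 1.** Nonlinear conditions do not avoid (i). Suppose that a Boolean combination of sign conditions on nonzero polynomials defines $\mathcal C(V)$ in $\mathcal F(V)$. The product of these polynomials vanishes on the boundary of the cone, so it is divisible by the linear form of each facet. The sum of their degrees is therefore at least the number of facets.

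**Corollary 3.3.** *Given the table of values of an integer-valued $f\in\mathcal F(V)$, deciding whether $f$ is realizable is P-complete under logarithmic-space reductions. This holds even for submodular functions of negative type whose values have $O(n^2)$ bits.*

The conditions of Theorem 2.1 can be checked on such a table with $\mathrm{poly}(n)$ working space. A criterion for $\mathcal C(V)$ with this property would put all of P in polylogarithmic space. By padding, that would imply $\mathrm{EXP}=\mathrm{PSPACE}$.

Let $\mathcal C_j(V)$ be the cone generated by the $\delta_E$ with $|E|\le j$.

**Corollary 3.4.** *A function $f\in\mathcal F(V)$ belongs to $\mathcal C_4(V)$ if and only if it has degree at most four and $\tilde c_f\ge\mathbf 0$. Thus $\mathcal C_4(V)$ is simplicial, with $\binom n2+\binom n4$ facets. The cone $\mathcal C_5(V)$ spans the same space, but it has $2^{\Omega(n)}$ facets, and any finite description of it in that space by integer inequalities has a coefficient of absolute value $2^{\Omega(n)}$.*

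**Remark 2.** A pseudo-Boolean function is called *polar* if it is an affine function plus a nonnegative combination of products $\prod_{v\in E}x_v$ and $\prod_{v\in E}(1-x_v)$. For these functions and related recognition problems, see [2, 3]. Averaging such an expression over $x$ and $\mathbf 1-x$ shows that $f\in\mathcal F(V)$ is realizable exactly when $-f$ is polar. Hence the lower bounds in Corollary 3.2(i) and (ii), and the hardness in Corollary 3.3, also hold for polar functions.

### 3.2 Realization within a factor of two

**Theorem 3.5.** *Every realizable function is submodular and of negative type. Conversely, if $f\in\mathcal F(V)$ is submodular and of negative type, then the nonnegative capacity function $c=a_f$ satisfies*

$$\kappa_c\le f\le2\kappa_c.$$

The approximating hypergraph uses only even hyperedges, and its capacities depend linearly on $f$. Theorem 3.1 shows that the factor 2 cannot be replaced by 1. We do not determine the best constant.

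By (1) and (2), the conditions of Theorem 3.5 imply those of Theorem 2.3. The strengthening matters.

**Proposition 3.6.** *For every constant $\alpha$, there are a set $V$ and a function $f\in\mathcal F(V)$ that satisfies all the conditions of Theorem 2.3 but is not $\alpha$-approximable.*

## 4 Proofs

### 4.1 Odd hyperedges

We need the even standard form of an odd hyperedge. Such an expansion appears in [13, Corollary 4.4]. We derive it from (3) in order to bound its coefficients. Define $\beta_1,\beta_3,\beta_5,\dots$ by

$$\sum_{i\le j,\ i\text{ odd}}\binom ji2^i\beta_i=1\qquad(j=1,3,5,\dots).$$

Then $\beta_1=1/2$ and $\beta_3=-1/4$. Induction gives $|\beta_j|\le2^{j^2}$, since the recurrence yields $|\beta_j|\le2^j\,2^{(j-2)^2}$ for $j\ge3$.

**Lemma 4.1.** *For $f\in\mathcal F(V)$ and a real capacity function $c$, we have $f=\kappa_c$ if and only if*

$$\tilde c_f(S)=c(S)+\sum_{E\supset S,\ |E|\text{ odd}}\beta_{|E\setminus S|}\,c(E)\qquad(S\in\tilde{\mathcal E}). \tag{4}$$

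*Proof.* By Theorem 2.2, it suffices to show that $\delta_E=\sum_{S\in\tilde{\mathcal E},\,S\subset E}\beta_{|E\setminus S|}\delta_S$ when $|E|$ is odd. We compare the coefficients (3) of the two sides at $S'\in\tilde{\mathcal E}$. Both vanish unless $S'\subset E$. If $S'\subset E$ and $j=|E\setminus S'|$, the right-hand side has coefficient

$$\sum_{i\le j,\ i\text{ odd}}\binom ji2^{1-|E|+i}\beta_i=2^{1-|E|},$$

as does the left-hand side. By (1), the functions are equal. $\square$

The opposite signs of $\beta_1$ and $\beta_3$ will provide upper and lower bounds on the same sums of capacities.

### 4.2 Marginal systems

Let $W$ be a finite set and let $s\ge3$ be odd. Fix a family $\mathcal T\subseteq\binom Ws$, whose members we call *cells*. For $\eta\colon\mathcal T\to\mathbb R$ and $B\in\binom W{s-1}$, write

$$\eta[B]:=\sum_{T\in\mathcal T,\ T\supset B}\eta(T).$$

Fix also positive integer bounds $\rho\colon\mathcal T\to\mathbb Z_{>0}$, a family $\mathcal B\subseteq\binom W{s-1}$, and distinct sets $B_1,\dots,B_m\in\binom W{s-1}\setminus\mathcal B$, each contained in some cell. The resulting *marginal system* with right-hand side $b$ is

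$$|\eta(T)|\le\rho(T)\ \ (T\in\mathcal T),\qquad\eta[B]=0\ \ (B\in\mathcal B),\qquad\eta[B_i]\ge b_i\ \ (1\le i\le m). \tag{5}$$

**Lemma 4.2.** *Let $V=W\cup R$, where $R=\{r_1,r_2\}$ consists of two new vertices. There is an integer-valued $f_0\in\mathcal F(V)$ such that $f_b=f_0-\sum_ib_i\delta_{B_i}$ has the following properties for every $b\in\mathbb R^m$.*

(i) *It has degree at most $s+1$.*

(ii) *It is realizable if and only if (5) is feasible.*

(iii) *It is submodular and of negative type if $b_i\le1$ for all $i$.*

*Proof.* Throughout the proof, $F$ ranges over $\binom V{s+1}$ and $G$ over $\binom V{s-1}$. Define

$$p(F):=\begin{cases}2\rho(T)&(F=T+r,\ T\in\mathcal T,\ r\in R)\\ \rho[B]&(F=B\cup R,\ B\in\mathcal B)\\ 2\rho[B]&(F=B\cup R,\ B\in\binom W{s-1}\setminus\mathcal B)\\ 0&(\text{otherwise}),\end{cases}$$

$$q(G):=\begin{cases}\rho[G]&(G\in\mathcal B)\\ \rho[B_i]+b_i&(G=B_i)\\ 0&(\text{otherwise}).\end{cases}$$

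Put $M:=2^{(s+2)^2+2}\sum_Fp(F)$, and define $f_b$ by its even standard form

$$f_b:=2\sum_Fp(F)\delta_F-\sum_Gq(G)\delta_G+M\sum_{S\in\tilde{\mathcal E},\ |S|\le s-3}\delta_S. \tag{6}$$

This function depends on $b$ as required, $f_0$ is integer-valued, and (i) holds.

*Step 1.* We show that $f_b$ is realizable if and only if some $x\colon\binom V{s+2}\to\mathbb R_{\ge0}$ satisfies

$$\sum_{E\supset F}x(E)\le p(F)\ \text{ for all }F,\qquad\sum_{E\supset G}x(E)\ge q(G)\ \text{ for all }G. \tag{7}$$

Suppose that $f_b=\kappa_c$ with $c\ge\mathbf 0$. Applying (3) to (6) shows that $a_{f_b}$ vanishes on sets of size $s+3$. Applying (3) to $c$ then shows that $c(E)=0$ whenever $|E|\ge s+3$. Let $x$ be the restriction of $c/4$ to $\binom V{s+2}$. Equation (4) at $F$ and at $G$ reads

$$2p(F)=c(F)+2\sum_{E\supset F}x(E),$$

$$-q(G)=c(G)+\frac12\sum_{u\notin G}c(G+u)-\sum_{E\supset G}x(E).$$

Since $c\ge\mathbf 0$, we obtain (7).

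Conversely, let $x\ge\mathbf 0$ satisfy (7). Set $c=4x$ on sets of size $s+2$, and $c=0$ on all other odd sets and on all larger sets. For $S\in\tilde{\mathcal E}$ with $|S|\le s+1$, set

$$c(S):=\tilde c_{f_b}(S)-4\beta_{s+2-|S|}\sum_{E\supset S}x(E).$$

Then $\kappa_c=f_b$ by Lemma 4.1. For $|S|=s+1$ and $|S|=s-1$, we have $c(S)\ge0$ by (7). For smaller $S$, this follows from the choice of $M$, because $\sum_Ex(E)\le\sum_Fp(F)$.

*Step 2.* We identify (7) with (5). Let $x\ge\mathbf 0$ satisfy (7), and suppose that $x(E)>0$. Every $(s+1)$-subset $F$ of $E$ has $p(F)>0$, and so meets $R$. This forces $R\subseteq E$. Write $E=T\cup R$ with $T\subseteq W$. Since $p(T+r_1)>0$, the set $T$ is a cell.

We may therefore restrict $x$ to the sets $T\cup R$ with $T\in\mathcal T$, and substitute

$$x(T\cup R)=\rho(T)+\eta(T).$$

Nonnegativity of $x$ and the constraints for $F=T+r$ become $|\eta(T)|\le\rho(T)$. For $B\in\binom W{s-1}$, the sums in (7) for $F=B\cup R$ and for $G=B$ both equal $\rho[B]+\eta[B]$. If $B\in\mathcal B$, these two constraints say that $\eta[B]=0$. The constraint for $G=B_i$ says that $\eta[B_i]\ge b_i$. All remaining constraints follow from $|\eta|\le\rho$. This proves (ii).

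*Step 3.* Suppose that $b_i\le1$ for all $i$. Since $\rho[B_i]\ge1$, we have

$$q(B)\le p(B\cup R)\le2\rho[B]\qquad\left(B\in\tbinom W{s-1}\right). \tag{8}$$

In particular, $\sum_G\max\{q(G),0\}\le M$.

We check negative type by applying (3) to (6). For $|S|\ge s+1$ there is no negative term. For $|S|\le s-3$, the term $2^{1-|S|}M$ dominates the sum of the negative terms. For $|S|=s-1$, a negative term occurs only if $S=B\subseteq W$. In that case the sets $T+r$ with $T\supset B$ give

$$2^{s-2}a_{f_b}(B)=-q(B)+\frac12\sum_{F\supset B}p(F)\ge-q(B)+2\rho[B]\ge0.$$

For submodularity, note that $\Delta_{uu'}\delta_E=0$ unless $u,u'\in E$. If $u,u'\in E$ and $E'=E\setminus\{u,u'\}$, then

$$\Delta_{uu'}\delta_E(X)=[E'\subseteq X]+[E'\cap X=\emptyset].$$

If $s\ge5$, the term $M\delta_{\{u,u'\}}$ contributes $2M$ to $\Delta_{uu'}f_b(X)$, which dominates all negative contributions.

If $s=3$, the only possible negative contribution is $-2q(B)$ with $B=\{u,u'\}\subseteq W$. When $X$ does not separate $r_1$ from $r_2$, the hyperedge $B\cup R$ contributes $2p(B\cup R)$. When it does, each cell $T\supset B$ has one of $T+r_1$ and $T+r_2$ contributing $4\rho(T)$, for a total of $4\rho[B]$. In both cases (8) gives $\Delta_{uu'}f_b(X)\ge0$. $\square$

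### 4.3 Simple systems

A *simple system* has variables $\xi_v$ with bounds $|\xi_v|\le\rho_v$, where each $\rho_v$ is a positive integer. Each of its *constraints* concerns the sum of one, two or three distinct variables. There are $m$ distinguished constraints, the $i$-th of which requires its sum to be at least $b_i$. Every other constraint requires its sum to be zero. We further require that:

- each variable occurs in at most three constraints;
- each variable has a *type* in $\{1,2,3\}$, and the variables of any constraint have distinct types.

The next lemma is a standard reduction by binary expansion; compare [4, 9].

**Lemma 4.3.** *For $A$ as in Theorem 3.1, there is a simple system with $O(L)$ variables and constraints that, for every $b$, is feasible if and only if $Az\ge b$ for some $z\in[-1,1]^k$.*

*Proof.* Start with $z_1,\dots,z_k$, each of bound 1 and type 1. A constraint $\xi=0$, $\xi+\xi'=0$ or $\xi+\xi'+\xi''=0$ defines a new variable $\xi$ from earlier ones. Two negations produce a copy of a variable. The copy can have any prescribed type, because the intermediate variable can be given a type different from those of both its neighbors.

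Whenever a value is needed, make two copies of the variable currently holding it. Use one copy once, and let the other hold the value from then on. In this way every variable occurs in at most three constraints.

To add two values, take copies of types 1 and 2, define their negated sum with type 3, and negate it. Doubling is a special case of addition. Hence each nonzero product $A_{ij}z_j$ can be computed with $O(1+\log|A_{ij}|)$ constraints, and all entries of $Az$ with $O(L)$ constraints. The $i$-th distinguished constraint requires a copy of $(Az)_i$ to be at least $b_i$.

Every new variable is an integer linear form in $z$. Take as its bound the sum of the absolute values of the coefficients, or 1 if the form is zero. These bounds hold automatically for $z\in[-1,1]^k$. $\square$

### 4.4 Layouts (Proof of Theorem 3.1)

Suppose that each cell of $\mathcal T\subseteq\binom Ws$ is given an *owner*, which is a variable of a simple system, and a sign $\pm1$. A *link* is an $(s-1)$-set contained in exactly two cells, where these cells have the same owner and opposite signs. We call this arrangement a *layout* of the system if $s\ge3$ is odd and the following hold.

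(L1) The cells of each variable are connected through links.

(L2) There are distinct $(s-1)$-sets $B_e$, one for each constraint $e$, such that the cells containing $B_e$ are all positive and their owners are exactly the variables of $e$, each occurring once.

A layout defines a marginal system. Each cell receives the bound of its owner. The family $\mathcal B$ consists of the links and of the sets $B_e$ for the equality constraints. The sets $B_1,\dots,B_m$ are the $B_e$ for the distinguished constraints. No $B_e$ is a link, since its cells are all positive.

By (L1), the link equations say exactly that $\eta(T)=\mathrm{sign}(T)\,\xi_{\mathrm{owner}(T)}$ for some vector $\xi$. By (L2), $\eta[B_e]$ is then the sum in constraint $e$. Thus the marginal system and the simple system are feasible for the same vectors $b$.

Theorem 3.1 now follows from Lemmas 4.2 and 4.3 and the next two lemmas, which give (b) and (a), respectively. The function $f_0$ is realizable because $z=0$ is feasible for $b=0$.

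Let $N=O(L)$ be the total number of variables and constraints of the simple system. The first layout is a variant of the three-way array construction of De Loera and Onn [4].

**Lemma 4.4.** *There is a layout with $s=3$ and $|W|\le2N$.*

*Proof.* Let $W$ consist of the variables and of two elements $e',e''$ for each constraint $e$. A variable $v$ occurring in constraints $e_1,\dots,e_j$ owns the positive cells $\{v,e_i',e_i''\}$ for $i\le j$ and the negative cells $\{v,e_i',e_{i+1}''\}$ for $i<j$.

For $i<j$, the sets $\{v,e_i'\}$ and $\{v,e_{i+1}''\}$ are links. They join the cells of $v$ in a path, which gives (L1). The sets $B_e=\{e',e''\}$ satisfy (L2). $\square$

**Lemma 4.5.** *There is a layout with $|W|\le\log_2N+O(\log\log N)$.*

*Proof.* Choose the least $h\ge1$ with $\binom{2h}h\ge N$. Since $\binom{2h}h\ge4^h/(2h+1)$, we have $2h\le\log_2N+O(\log\log N)$.

An *address* is an $h$-subset of $\{1,\dots,2h\}$. Two addresses are adjacent if they share $h-1$ elements. The resulting graph is vertex-transitive, has degree $h^2$, and has diameter $h$. Give all variables $v$ and constraints $e$ distinct addresses $P_v$ and $P_e$. A *wire* is a pair $\omega=(v,e)$ such that $v$ occurs in $e$. Its ends are $P_v$ and $P_e$, so each address is an end of at most three wires.

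*Routing.* Following [12], choose independently for each wire a uniformly random intermediate address. Join both ends of the wire to it by uniformly random shortest paths.

Let $\theta(P,Q)$ be the probability that such a shortest path from $P$ visits $Q$. Then $\sum_Q\theta(P,Q)\le h+1$. By vertex-transitivity, $\sum_P\theta(P,Q)$ is independent of $Q$, so it too is at most $h+1$. The expected number of wires visiting a given address is therefore at most $3(h+1)$.

By the Chernoff bound, this number reaches $18(h+1)$ with probability at most $2^{-18(h+1)}$. There are at most $4^h$ addresses, so in some outcome every address is visited by fewer than $18(h+1)$ wires. Fix such an outcome. Replace each walk by a shortest path between its ends in the subgraph induced by its vertices. Each wire $\omega=(v,e)$ now has an induced path

$$P_v=P^0_\omega,\ P^1_\omega,\ \dots,\ P^{\ell_\omega}_\omega=P_e,\qquad\ell_\omega\le2h.$$

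Put $\sigma_\omega:=(-1)^{\ell_\omega}$.

*Coloring.* Two wires *conflict* if an address on one path is equal or adjacent to an address on the other. Each wire conflicts with at most $18(h+1)(h^2+1)(2h+1)$ others. Greedy coloring gives colors $\gamma_\omega\in\{0,1\}^d$, with $d=O(\log(h+1))$, such that conflicting wires have different colors. Increase $d$ by one if necessary, so that $s:=h+d+2$ is odd.

*Cells.* Let $W$ be the disjoint union of the following blocks:

- the set $\{1,\dots,2h\}$;
- $d+1$ two-element sets, each encoding one bit;
- the six-element set $\{1,2,3\}\times\{\pm1\}$ of *ports*.

Thus $|W|=2h+2d+8$, which is within the claimed bound. A tuple $(P,\gamma,\tau,\pi)$, consisting of an address, a color, a bit and a port, represents an $s$-subset of $W$. Write $|\gamma|$ for the number of ones in $\gamma$.

A variable $v$ of type $j$ owns the cells in the following table. In the last two rows, $\omega=(v,e)$ ranges over the wires of $v$.

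| Kind | Cell | Range | Sign |
|---|---|---|---|
| I | $(P_v,\gamma,0,(j,\sigma))$ | all $\gamma$, and $\sigma=\pm1$ | $\sigma(-1)^{\lvert\gamma\rvert}$ |
| II | $(P^i_\omega,\gamma_\omega,1,(j,\sigma_\omega))$ | $0\le i\le\ell_\omega$ | $\sigma_\omega(-1)^{\lvert\gamma_\omega\rvert+i+1}$ |
| III | $(P_e,\gamma,0,(j,\sigma_\omega))$ | all $\gamma$ | $(-1)^{\lvert\gamma\rvert}$ |

No cell is listed twice. Indeed, the addresses $P_v,P_e$ are distinct, the variables of a constraint have distinct types, and wires of the same color have disjoint paths.

All cells meet each block in the same number of elements. Hence a set obtained by deleting one element from a cell can be completed to a cell only by an element of the same block. We use this to verify four kinds of links.

1. Two cells of kind I, or two of kind III, that differ only in one color bit have the same owner and opposite signs. Their intersection is a link, because the block of that bit has only two elements.

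2. Deleting the port from $(P_v,\mathbf 0,0,(j,1))$ gives a set contained only in the two cells $(P_v,\mathbf 0,0,(j,\pm1))$. It is a link.

3. Changing the bit $\tau$ in the first cell of a wire gives a cell of kind I. Changing it in the last cell gives a cell of kind III. The owner is unchanged and the sign is reversed in both cases; in the second case this uses $\sigma_\omega=(-1)^{\ell_\omega}$. Both intersections are links.

4. Consecutive cells of a wire $\omega$ have opposite signs. A third cell containing their intersection would be of kind II and have color $\gamma_\omega$. Its address would be adjacent to both $P^i_\omega$ and $P^{i+1}_\omega$. It cannot belong to another wire, by the coloring, or to $\omega$, because the path is induced. So the intersection is a link.

Links 1 and 2 connect all cells of kind I owned by $v$. Links 3 and 4 attach each wire of $v$ and one of its cells of kind III. Links 1 attach the other cells of kind III. This proves (L1).

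Finally, let $B_e$ be the set represented by $(P_e,\mathbf 0,0)$ with no port. The cells containing it are the cells of kind III with address $P_e$ and color $\mathbf 0$. There is one for each variable of $e$, and all are positive. This proves (L2). $\square$

### 4.5 Descriptions of the cone (Proofs of Corollaries 3.2–3.4)

The ground set in Theorem 3.1 can be enlarged freely. Indeed, extend $f$ to $V'\supseteq V$ by $X\mapsto f(X\cap V)$. Each new vertex has singleton value zero, so it lies in no hyperedge of positive capacity in any nonnegative realization. The extension is therefore realizable exactly when $f$ is.

*Proof of Corollary 3.2.* Put $k=\lceil2^n/n^{K_0}\rceil$. If the constant $K_0$ is large enough, Theorem 3.1(a) applies on $n$ vertices to every matrix of size at most $7k$. Set $K=K_0+1$.

(i) Consider the system

$$z_j\ge y_j,\quad z_j\ge-y_j\quad(1\le j\le k),\qquad-\sum_jz_j\ge-1,$$

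with parameter $y\in\mathbb R^k$. Its matrix has size $6k+1$. It is feasible in $[-1,1]^k$ exactly when $\sum_j|y_j|\le1$. Thus the $k$-dimensional cross-polytope is the inverse image of $\mathcal C(V)$ under an affine map. The cross-polytope has $2^k$ facets, so $\mathcal C(V)$ has at least $2^k$.

For the upper bound, a facet is determined by the generators $\delta_E$ that it contains, and there are fewer than $2^n$ generators. The two bounds together also show that Theorem 3.1(a) needs at least $\log_2L-O(1)$ vertices in general.

(ii) Consider the system

$$z_1\ge y,\qquad z_{j+1}-2z_j\ge0\quad(1\le j<k).$$

Its matrix has size at most $5k$, and it is feasible in $[-1,1]^k$ exactly when $y\le2^{1-k}$. Hence $f_0-y\delta_{B_1}$ is realizable exactly for these $y$.

In any finite description, some inequality $\langle\lambda,f\rangle\ge0$ is tight at $y=2^{1-k}$ and violated for larger $y$. It satisfies

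$$\langle\lambda,\delta_{B_1}\rangle=2^{k-1}\langle\lambda,f_0\rangle>0.$$

Since $\lambda$ and $f_0$ are integral, the left-hand side is at least $2^{k-1}$. Some coefficient of $\lambda$ therefore has absolute value at least $2^{k-1-n}$, which exceeds $2^{2^n/n^K}$ for large $n$.

(iii) Put $t=\lfloor n-K\log_2n\rfloor$, so that $2^t\le k/n$. Realizability of all contractions along maps $V\to\{1,\dots,t\}$ is expressed by at most $t^n2^{2^t}$ linear inequalities. Submodularity and negative type add at most $4^n+2^n$ more. All these inequalities hold on $\mathcal C(V)$, and for large $n$ there are fewer than $2^k$ of them. Since $\mathcal C(V)$ has at least $2^k$ facets, they define a strictly larger cone. $\square$

*Proof of Corollary 3.3.* The problem is a linear program of size polynomial in the table, so it is in P.

For hardness, we start from the monotone circuit value problem, which is P-complete [8], and encode it by inequalities in the manner of [6]. Take a variable $z_g$ for each input or gate $g$, and impose:

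- $z_g\ge1$ for a true input, and $z_g\ge0$ for a false input;
- $z_g-z_{g'}\ge0$ and $z_g-z_{g''}\ge0$ if $g=g'\vee g''$;
- $z_g-z_{g'}-z_{g''}\ge-1$ if $g=g'\wedge g''$;
- $-z_g\ge0$ for the output gate.

By induction, any solution in the box gives value 1 to every true gate. If the output is false, the truth values form a solution. So the system is feasible exactly when the output is false, and P is closed under complement. All right-hand sides are at most 1, so the resulting $f_b$ is submodular and of negative type.

It remains to produce $f_b$ in logarithmic space. Each row has boundedly many nonzero entries, all bounded. The system of Lemma 4.3 thus consists of a chain of copies for each column and a gadget of constant size for each row, with constant bounds $\rho_v$. It can be generated in logarithmic space.

In Lemma 4.5 we now need only $|W|=O(\log N)$, and we make the following deterministic choices. Take $h=\lceil\log_2N\rceil$. Use as addresses the $h$-bit indices, each followed by its bitwise complement. Route each wire by correcting the differing index bits from left to right; this gives a shortest path, and hence an induced one. Give every wire its own color of $O(\log N)$ bits. The verification of the layout is unchanged.

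Now $n=O(\log N)$, so cells and subsets of $V$ can be enumerated in logarithmic space. By (6), each value $f_b(X)$ has the form $u+2^{(s+2)^2+2}u'$, where $u$ and $u'$ are $O(n)$-bit integers computable by such enumerations. The values therefore have $O(n^2)$ bits and can be written out in logarithmic space. $\square$

*Proof of Corollary 3.4.* As observed in [13, Remark 2], a hyperedge of size three has the same cut function as its three pairs with half the capacity. Hence $\mathcal C_4(V)$ is generated by the $\delta_E$ with $|E|\in\{2,4\}$. These are linearly independent by Theorem 2.2, which proves the claims about $\mathcal C_4(V)$.

By Lemma 4.1, every function in $\mathcal C_5(V)$ has degree at most four. Conversely, by (3), a nonnegative realization of a function of degree at most four uses no hyperedge of size six or more. So $\mathcal C_5(V)$ consists exactly of the realizable functions of degree at most four. Now repeat the proofs of Corollary 3.2(i) and (ii), using Theorem 3.1(b) with $k=\Omega(n)$. $\square$

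### 4.6 Approximate realization (Proofs of Theorem 3.5 and Proposition 3.6)

*Proof of Theorem 3.5.* Realizable functions are submodular, and they are of negative type by (3).

For the converse, let $c=a_f\ge\mathbf 0$ and fix $X\subseteq V$. If $S$ has even size and $|S\cap X|$ is odd, then $S$ meets both $X$ and its complement. Hence $1-(-1)^{|S\cap X|}\le2\delta_S(X)$, and (1) gives $f(X)\le2\kappa_c(X)$.

For the other inequality, put $Y=V\setminus X$. Choose $X'\subseteq X$ and $Y'\subseteq Y$ independently and uniformly at random. For nonempty $S$,

$$\mathbb E(-1)^{|S\cap X'|}=[S\cap X=\emptyset],\qquad\mathbb E(-1)^{|S\cap Y'|}=[S\subseteq X],\qquad\mathbb E(-1)^{|S\cap(X'\cup Y')|}=0.$$

Substituting into (1), we obtain

$$\kappa_c(X)=\mathbb E\left[f(X')+f(Y')-f(X'\cup Y')\right]. \tag{9}$$

Submodularity for the sets $X$ and $X'\cup Y'$, followed by symmetry, gives

$$f(X)+f(X'\cup Y')\ge f(X')+f(X\cup Y')=f(X')+f(Y\setminus Y').$$

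The sets $Y\setminus Y'$ and $Y'$ have the same distribution. Taking expectations and using (9) yields $f(X)\ge\kappa_c(X)$. $\square$

*Proof of Proposition 3.6.* Suppose that the conditions of Theorem 2.3 imply $\alpha$-approximability. Let $g\in\mathcal F(U)$ be any submodular function, where $|U|\ge2$, and let $\varepsilon>0$. Put $V=U\times\{1,\dots,t\}$ with $t\ge2$. For each map $\phi\colon U\to\{1,\dots,t\}$, define

$$g_\phi(X):=g\left(\{\,u\in U\mid(u,\phi(u))\in X\,\}\right).$$

Let $\bar g$ be the average of all the $g_\phi$, and put $f=\bar g+\varepsilon\delta_V$. This function belongs to $\mathcal F(V)$ and is submodular, hence also nonnegative.

The Möbius coefficient of $g_\phi$ at $X$ vanishes unless $X$ lies in the graph of $\phi$, in which case it equals a Möbius coefficient of $g$. A nonempty $X$ lies in at most a fraction $1/t$ of these graphs, and $V$ lies in none. So for large $t$, all Möbius coefficients of $\bar g$ have absolute value at most $\varepsilon$, and the one at $V$ is zero.

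On the other hand, $(-1)^i\delta_V^{(i)}(X)$ equals $-1$ for $\emptyset\ne X\ne V$, and is nonpositive for $X=V$. Thus $f$ satisfies all the conditions of Theorem 2.3, and is $\alpha$-approximable by assumption.

Contracting along the projection $V\to U$ gives $\kappa_\varepsilon\in\mathcal C(U)$ with

$$\kappa_\varepsilon\le g+\varepsilon\delta_U\le\alpha\kappa_\varepsilon.$$

As $\varepsilon\to0$, the functions $\kappa_\varepsilon$ remain bounded, and $\mathcal C(U)$ is closed. A limit point shows that $g$ is $\alpha$-approximable. Since $g$ was arbitrary, this contradicts Theorem 2.4. $\square$
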